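# A Note on the Minimax Risk of Regression on Order Statistics When Only Two Moments of the Errors Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras (2026) estimates a cumulative distribution function (cdf) by regressing $i/(n+1)$ on the order statistics. The errors of this regression are centred and have a known covariance. We determine how far any estimator can go when nothing else is assumed about their law. For $\beta$-Hölder cdfs on $[0,1]$, $\beta>1$, the minimax expected uniform error is then $n^{-1/2}\{(\log n)/(2\pi\beta)+O(1)\}$. Thus the parametric rate is out of reach in this model, while smoothing asymptotically divides the worst-case risk of the empirical cdf by $\beta$. For the density, of smoothness $s=\beta-1$, the classical $L_p$ rate exponent survives exactly when $p\le 2+1/s$. For larger $p$ the minimax rate is $n^{-(s+1/p)/(2s+2)}$, even if all errors are also bounded by $3/\sqrt n$.

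*2020 Mathematics Subject Classification.* 62G05, 62G07, 62G30, 62C20.

*Key words and phrases.* Order statistics, correlated errors, minimax lower bound, exact constant, Rademacher–Menshov inequality.

## 1. Introduction and outline

The order statistics of an i.i.d. sample from a continuous cdf $F$ satisfy
$$\frac{i}{n+1}=F(X_{(i)})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where
$$\mathrm E\,\epsilon_i=0,\qquad \operatorname{cov}(\epsilon_i,\epsilon_j)=\frac{i(n+1-j)}{(n+2)(n+1)^2},\quad i\le j.\tag{2}$$
Faugeras, 2026 proposes to read (1)–(2) as a regression model, so that regression methods become estimators of $F$ and of its density $f$. His Remark 3 sets aside what is known about the errors beyond their second moments. He studies the Nadaraya–Watson estimator and P-splines, and asks whether generalized least squares or robust regression could improve on them.

This note finds the limit of all such improvements, as far as they can be justified by (1)–(2). We let the errors have any law that respects (2) and the ordering of the data. Over a Hölder class of cdfs on $[0,1]$ with smoothness $\beta>1$, we prove that
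$$\inf_{\hat F}\ \sup_{F,\ \text{error law}}\ \mathrm E\|\hat F-F\|_\infty=\frac1{\sqrt n}\Big(\frac{\log n}{2\pi\beta}+O(1)\Big).$$
In particular, no estimator has a uniform $n^{-1/2}$ rate in this model. Faugeras reaches that rate for i.i.d. data through his Lemma 2.1, the bound $\max_i|\epsilon_i|=O_p(n^{-1/2})$, whose proof uses the joint law. Our result shows that some input beyond (2) is unavoidable. For the density in the uniform norm, the loss is a power of $n$, and adding that lemma to the assumptions does not repair it.

Section 2 defines the model and reviews earlier work. Section 3 treats the cdf and Section 4 the density. Section 5 concludes. Appendix A lists what remains open, and Appendix B contains the proofs.

## 2. The regression model with two known moments

### 2.1. Framework

Put $N=n+1$ and $t_i=i/N$. Let $\mathcal P_n$ be the set of laws of random vectors $0<U_1<\dots<U_n<1$ such that
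$$\mathrm E\,U_i=t_i,\qquad \operatorname{cov}(U_i,U_j)=\frac{t_i(1-t_j)}{N+1},\quad i\le j.\tag{3}$$
Given $P\in\mathcal P_n$ and a continuous cdf $F$ with quantile function $Q$, we observe $X_{(i)}=Q(U_i)$, $1\le i\le n$. Then (1) and (2) hold with $\epsilon_i=t_i-U_i$. We set $\epsilon_0=\epsilon_N=0$ and write $F_n$ for the empirical cdf.

### 2.2. Discussion

1. The law of the uniform order statistics belongs to $\mathcal P_n$. Our upper bounds therefore cover i.i.d. samples.
2. The moments (2) hold exactly and are known to the statistician. Our lower bounds therefore apply to generalized least squares, to shape-constrained fits and to any data-driven choice of smoothing parameter.
3. The law $P$ is a nuisance parameter, and the worst case is taken over pairs $(F,P)$. The lower bounds do not contradict results for i.i.d. data. They delimit what the regression specification can guarantee.

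### 2.3. Related works

- Least squares based on the first two moments of order statistics goes back to Lloyd, 1952, for location-scale families. Local regression of the empirical cdf is studied by Lejeune and Sarda, 1992 and by Cattaneo, Jansson, and Ma, 2020. These works assume i.i.d. sampling.
- For i.i.d. data, the empirical cdf is asymptotically minimax, with rate $n^{-1/2}$ (Dvoretzky, Kiefer, and Wolfowitz, 1956). The gain from smoothing is of second order (Golubev and Levit, 1996). For an $s$-Hölder density, the uniform rate is $(\log n/n)^{s/(2s+1)}$, with a known constant (Korostelev and Nussbaum, 1999).
- The maximal partial sum of $k$ orthogonal variables can exceed the total sum, in $L_2$, by a factor of order $\log k$ and no more (Rademacher, 1922, Menshov, 1923). The related factorization norm of the summation matrix is $\pi^{-1}\log k+O(1)$ (Bennett, 1977, Mathias, 1993; see Henzinger, Kalinin, and Upadhyay, 2025 for finer bounds). Our upper bounds use Bennett's factorization and an inequality of Lewko and Lewko, 2012. Our lower bound borrows the moving logarithmic peak that underlies Menshov's example.

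The results in the last item measure the size of a noise. A minimax bound also requires that the noise be indistinguishable from a smooth signal. Here it must moreover keep the data ordered and match (2) exactly. Lemma 3.3 and Proposition 3.5 supply these steps. We know of no earlier minimax result for the model $\mathcal P_n$.

## 3. The minimax risk for the cdf

### 3.1. Preliminaries on interpolation

**Definition 3.1.** Let $\beta>1$, $L>0$, and let $\ell$ be the largest integer strictly below $\beta$. The class $\mathcal F(\beta,L)$ consists of the cdfs with $F(0)=0$ and $F(1)=1$ that are $\ell$ times differentiable on $[0,1]$ and satisfy $|F^{(\ell)}(x)-F^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$ there.

Norms are taken on $[0,1]$, and $n$ is always assumed large enough. The letters $c,C$ denote positive constants that may depend on $\beta$, $L$ and, in Section 4, on $p$. They never depend on $n$, $F$ or $P$.

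Condition (2) controls the error at fixed ranks. The next lemma transfers this control to fixed abscissae.

**Lemma 3.2.** *Let $F$ be a continuous cdf, $P\in\mathcal P_n$ and $e=F_n-F$. For deterministic points $x_0<\dots<x_m$, $1\le m\le n$, put*
$$V=\Big(\sum_{j=1}^m\big(e(x_j)-e(x_{j-1})\big)^2\Big)^{1/2}.$$

i) *One has $\mathrm EV\le C(\log n)/\sqrt n$.*

ii) *If $m\le\sqrt n/\log^4n$, then $\mathrm EV\le C/\sqrt n$ and*
$$\mathrm E\max_j|e(x_j)|\le\frac{\pi^{-1}\log m+C}{\sqrt n}.$$

Divide $[0,1]$ into $m$ equal cells. Let $\Pi_mg$ be the continuous function that is a polynomial of degree at most $\ell$ on each cell and agrees with $g$ at the nodes $j/(\ell m)$, $0\le j\le\ell m$. Our estimator of $F$ will be $\Pi_mF_n$.

### 3.2. Least favourable errors

Let $\xi\in\mathbb R^N$ be a random vector with $\sum_i\xi_i=0$ and $\min_i\xi_i>-1$. Write $P_\xi$ for the law of
$$U_i=t_i+\frac1N\sum_{k\le i}\xi_k,\qquad 1\le i\le n.$$
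This vector is ordered, since its spacings are $(1+\xi_i)/N$. The next lemma turns $P_\xi$ into a member of $\mathcal P_n$ by altering it with small probability. Put $\kappa=N/(N+1)$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

**Lemma 3.3** (Completion of moments). *Let $0<\eta\le1/2$, $\mu=\mathrm E\xi$ and $\rho=\max_i\mathrm E\xi_i^2$. Assume*

i) $\mathrm E\,\xi\xi^\top\preceq\kappa\mathbf I$;

ii) $|\mu|\le\eta/2$;

iii) $\sqrt{N/\eta}\,(1/N+2\rho/\eta)<1/2$.

*Then there is a random vector $\zeta$ of the same kind such that $(1-\eta)P_\xi+\eta P_\zeta\in\mathcal P_n$.*

We use this freedom to hide one coordinate of a hypercube of hypotheses, in the tradition of Assouad, 1983. For an integer $M$ and $0\le j<M$, set
$$w_j(x)=\big(1+M\operatorname{dist}(x-j/M,\mathbb Z)\big)^{-1}.$$

**Definition 3.4.** Smooth functions $g_0,\dots,g_{M-1}$ on $[0,1]$, vanishing at $0$ and $1$, form an *admissible family* with constant $C_0$ if
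$$\frac1M\sum_j\Big(\int_0^1g_j'\phi\Big)^2\le\|\phi\|_2^2\quad\text{for all }\phi\in L_2,\tag{4}$$
$$|g_j'|\le C_0Mw_j,\qquad|g_j^{(r)}|\le C_0M^rw_j^2\quad(2\le r\le\ell+1).\tag{5}$$

For $\omega\in\{-1,1\}^M$ and $a=(1-\eta)/\sqrt N$, define
$$F_\omega(x)=x+a\sum_k\omega_kg_k(x),\qquad H_{\omega,j}(x)=x+\frac{aM}{M-1}\sum_{k\ne j}\omega_kg_k(x).$$
The function $H_{\omega,j}$ does not depend on $\omega_j$. The factor $M/(M-1)$ is the usual inverse-probability weight: it makes the average of $H_{\omega,j}$ over $j$ equal to $F_\omega$.

**Proposition 3.5.** *Fix $C_0$. There is $c_0=c_0(\beta,L,C_0)>0$ such that the following holds for large $n$. Let $M=\lfloor c_0n^{1/(2\beta)}\rfloor$, let $(g_j)$ be admissible with constant $C_0$, and let $1/\log n\le\eta\le1/2$. Then, for every $\omega$:*

i) *$F_\omega\in\mathcal F(\beta,L)$, and each $H_{\omega,j}$ is an increasing bijection of $[0,1]$.*

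ii) *There is $P_\omega\in\mathcal P_n$ such that, under $(F_\omega,P_\omega)$, the observation is generated with probability $1-\eta$ by drawing $J$ uniformly from $\{0,\dots,M-1\}$ and setting*
$$X_{(i)}=H_{\omega,J}^{-1}(t_i),\qquad1\le i\le n.$$

On this event the points $(X_{(i)},t_i)$ lie exactly on a smooth cdf, but on the wrong one.

### 3.3. Asymptotic analysis

Below, infima are over all estimators, and $\sup_{F,P}$ is over $F\in\mathcal F(\beta,L)$ and $P\in\mathcal P_n$.

**Theorem 3.6.** *Let $\beta>1$ and $L>0$.*

i) *As $n\to\infty$,*
$$\inf_{\hat F}\sup_{F,P}\ \sqrt n\,\mathrm E\|\hat F-F\|_\infty=\frac{\log n}{2\pi\beta}+O(1).$$
*The estimator $\Pi_mF_n$ with $m=\lceil n^{1/(2\beta)}\rceil$ attains this expansion.*

ii) *For every sequence $z_n\to\infty$,*
$$\liminf_{n\to\infty}\ \inf_{\hat F}\sup_{F,P}\ \mathbb P\Big(\sqrt n\,\|\hat F-F\|_\infty\ge\frac{\log n}{2\pi\beta}-z_n\Big)\ge\frac12.$$

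Part ii) shows that the logarithm does not come from rare events: a uniform $O_p(n^{-1/2})$ bound fails too. Nor does it come from regions of low density, since the densities used in the proof tend uniformly to $1$.

The theorem also gives the sharp two-moment counterpart of Lemma 2.1 of Faugeras, 2026.

**Corollary 3.7.** *One has*
$$\sup_{P\in\mathcal P_n}\mathrm E\max_i|\epsilon_i|\sim\frac{\log n}{2\pi\sqrt n}.$$
*The same holds for $\sup_P\mathrm E\sup_{x\in\mathbb R}|F_n(x)-F(x)|$, at every continuous cdf $F$.*

Hence smoothing improves the worst-case risk of the empirical cdf at first order, by the factor $\beta$. No method improves it by more.

## 4. The minimax risk for the density

Put $s=\beta-1$ and $p^*=2+1/s$, and define
$$r_n(p)=\begin{cases}n^{-s/(2s+1)},&1\le p\le p^*,\\[2pt] n^{-(s+1/p)/(2s+2)},&p^*\le p\le\infty.\end{cases}$$
The two expressions agree at $p^*$.

**Theorem 4.1.** *Let $\beta>1$, $L>0$ and $1\le p\le\infty$.*

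i) *One has*
$$c\,r_n(p)\le\inf_{\hat f}\sup_{F,P}\mathrm E\|\hat f-f\|_p\le C\,r_n(p)\log^2n.$$
*The factor $\log^2n$ can be dropped if $p>p^*$, and also if $p<p^*$ and $\beta>3/2$. One estimator, depending on $\beta$ and $L$, attains these upper bounds for all $p$.*

ii) *For $p\ge p^*$, the lower bound remains true when $P$ is also required to satisfy $\max_i|\epsilon_i|\le3/\sqrt n$ almost surely.*

Since $p^*>2$, two moments suffice for the classical exponent in $L_1$ and $L_2$, the norms behind the numerical criteria of Faugeras, 2026. They do not suffice in the uniform norm. For $s=2$, for example, the uniform rate is $n^{-1/3}$, against $(\log n/n)^{2/5}$ for i.i.d. data.

The rate $n^{-s/(2s+2)}$ is the familiar one for numerical differentiation under an arbitrary deterministic perturbation of size $n^{-1/2}$ (see Micchelli and Rivlin, 1977). By part ii), also knowing the exact mean and covariance of the perturbation does not improve it.

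## 5. Conclusion

Taken as a statistical model, the regression (1)–(2) retains part of the i.i.d. theory. It gives the parametric rate for the cdf at a fixed point, by Lemma 3.2, and the classical exponent for a Hölder density in $L_p$ for $p\le p^*$. In the uniform norm it loses a logarithm for the cdf and a power of $n$ for the density, whatever the regression method. Better uniform guarantees must use more of the law of the order statistics.

## Appendix A. Open questions

**A.1. Known marginals.** Our least favourable laws do not have the Beta marginals of uniform order statistics. If these are imposed, each $\sqrt n\,\epsilon_i$ is sub-Gaussian, and a union bound gives $\mathrm E\max_i|\epsilon_i|\le C\sqrt{(\log n)/n}$. We do not know whether this is the minimax rate when both the marginals and the covariance are prescribed.

**A.2. Remaining logarithms.** Theorem 4.1 determines the risk only up to a logarithmic factor when $p=p^*$, and when $p<p^*$ with $\beta\le3/2$.

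## Appendix B. Proofs

### Proof of Lemma 3.2

*Step 1: two inequalities for orthogonal variables.* Let $Z_1,\dots,Z_k$ be orthogonal, with partial sums $S_j$ and $\sigma^2=\sum_i\mathrm EZ_i^2$. We recall Bennett's argument. The coefficients $\gamma_j=4^{-j}\binom{2j}{j}$ of $(1-z)^{-1/2}$ satisfy $\sum_{i=0}^j\gamma_i\gamma_{j-i}=1$, and $\gamma_j^2\le1/(\pi j)$ for $j\ge1$. Put
$$\Lambda=\sum_{j<k}\gamma_j^2\le2+\pi^{-1}\log k,\qquad Y_l=\sum_{i\le l}\gamma_{l-i}Z_i.$$
Then $S_j=\sum_{l\le j}\gamma_{j-l}Y_l$, so $\max_jS_j^2\le\Lambda\sum_lY_l^2$. Orthogonality gives
$$\mathrm E\max_jS_j^2\le\Lambda^2\sigma^2.\tag{6}$$
We also use the following inequality, valid for $k\ge2$ (Lewko and Lewko, 2012, Lemma 13 of the arXiv version):
$$\mathrm E\max_{0\le j_0<j_1<\dots\le k}\ \sum_l(S_{j_l}-S_{j_{l-1}})^2\le C\sigma^2\log^2k.\tag{7}$$

*Step 2: application to the errors.* Take $Z$ independent of the errors, centred, with variance $1/(N+1)$. By (3), the variables $\epsilon_i+t_iZ$, $0\le i\le N$, have covariance $(t_i\wedge t_j)/(N+1)$, hence orthogonal increments. In particular $\mathrm E(\epsilon_i-\epsilon_j)^2\le|t_i-t_j|/n$. By (6), for any deterministic set $\mathcal I$ of at most $k$ indices,
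$$\mathrm E\max_{i\in\mathcal I}|\epsilon_i|\le\frac{\pi^{-1}\log k+3}{\sqrt n}.\tag{8}$$

Let $\epsilon(\cdot)$ interpolate the points $(t_i,\epsilon_i)$ linearly. For an interval $S\subset[0,1]$, let $v(S)^2$ be the supremum of the sums of squared increments of $\epsilon(\cdot)$ along increasing sequences in $S$. Each increment splits into one between points $t_i$ and at most two inside single intervals $[t_{i-1},t_i]$. The squares of the latter add up to at most $\sum(\epsilon_i-\epsilon_{i-1})^2$, summed over the intervals that meet $S$. Thus (7) yields
$$\mathrm E\,v(S)^2\le C\big(|S|+1/n\big)\frac{\log^2n}{n}.\tag{9}$$
Write $v=v([0,1])$, and note that $\|\epsilon\|_\infty\le v$.

*Step 3: from ranks to abscissae.* The map $t\mapsto t-\epsilon(t)$ interpolates the $U_i$, so it is an increasing bijection of $[0,1]$. Define the nondecreasing function $T$ by $T(x)-\epsilon(T(x))=F(x)$. Then $X_{(i)}\le x$ if and only if $t_i\le T(x)$. If $F_n(x)=i/n$, both $T(x)$ and $i/n$ lie in $[t_i,t_{i+1}]$. Hence
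$$|e(x)-\epsilon(T(x))|=|F_n(x)-T(x)|\le1/N.\tag{10}$$
It follows that $V$ and $\max_j|e(x_j)|$ are both at most $v+2/\sqrt n$. With (9), this proves i).

For ii), let $\tau=(\log^2n)/\sqrt n$. The event $\{v>\tau\}$ contributes at most $\mathrm Ev^2/\tau+2/\sqrt n\le C/\sqrt n$ to either expectation.

Put $i_j=\lfloor NF(x_j)\rfloor$ and $S^j=[F(x_j)-\tau,F(x_j)+\tau]\cap[0,1]$. On $\{v\le\tau\}$, both $T(x_j)$ and $t_{i_j}$ belong to $S^j$, so
$$\sum_j\big(e(x_j)-\epsilon_{i_j}\big)^2\le\Gamma^2:=\sum_j\big(v(S^j)+1/N\big)^2.$$
By (9), $\mathrm E\Gamma^2\le Cm\tau(\log^2n)/n\le C/n$. On the same event,
$$\max_j|e(x_j)|\le\max_j|\epsilon_{i_j}|+\Gamma,\qquad V\le\Big(\sum_j(\epsilon_{i_j}-\epsilon_{i_{j-1}})^2\Big)^{1/2}+2\Gamma.$$
The last sum has expectation at most $1/n$, and (8) bounds the maximum. □

### Proof of Lemma 3.3

Let $\mathbf I_0=\mathbf I-\mathbf 1\mathbf 1^\top/N$, and set
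$$\nu=-\frac{1-\eta}{\eta}\,\mu,\qquad\mathbf A=(1-\eta)\,\mathrm E\,\xi\xi^\top+\eta\,\nu\nu^\top.$$
By ii), $|\nu|\le1/2$. With i), this gives $0\preceq\mathbf A\preceq\kappa\mathbf I$. Also $\mathbf A\mathbf 1=0$, and $\mu_i^2\le\rho$ implies $A_{ii}\le\rho/\eta$.

The matrix $\mathbf B=\kappa\mathbf I_0-\mathbf A$ is therefore positive semidefinite, with $\mathbf B\mathbf 1=0$. Its square root is
$$\mathbf B^{1/2}=\sqrt\kappa\,\mathbf I_0-\chi(\mathbf A),\qquad\chi(u)=\sqrt\kappa-\sqrt{\kappa-u}.\tag{11}$$
Since $0\le\chi(u)\le2u$ on $[0,\kappa]$, we have $0\preceq\chi(\mathbf A)\preceq2\mathbf A$. The entries of a positive semidefinite matrix are bounded in modulus by its largest diagonal entry. So every entry of $\mathbf B^{1/2}$ is at least $-1/N-2\rho/\eta$.

Let $K$ be uniform on $\{1,\dots,N\}$, let $\mathbf e_K$ be the corresponding basis vector, and define
$$\zeta=\nu+\sqrt{N/\eta}\ \mathbf B^{1/2}\mathbf e_K.\tag{12}$$
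Its coordinates sum to zero, and they exceed $-1$ by iii). Moreover $\mathrm E\zeta=\nu$ and $\mathrm E\,\zeta\zeta^\top=\nu\nu^\top+\mathbf B/\eta$.

The mixture of $\xi$ and $\zeta$ with weights $1-\eta$ and $\eta$ thus has mean zero and covariance $\mathbf A+\mathbf B=\kappa\mathbf I_0$. The corresponding $U_i$ have mean $t_i$ and, for $i\le j$, covariance $\kappa N^{-2}(i-ij/N)=t_i(1-t_j)/(N+1)$. This is (3). □

### Proof of Proposition 3.5

In this proof the constants may also depend on $C_0$. Fix $\omega$ and write $F=F_\omega$, $H_j=H_{\omega,j}$. Put
$$b=\frac{aM}{M-1},\qquad\delta=\frac{M\log M}{\sqrt N}.$$
As $\beta>1$, the quantities $\delta\log M$, $1/M$ and $1-\kappa$ are bounded by negative powers of $n$. They are therefore $o(\eta)$. We use the elementary bounds
$$\sum_jw_j\le C\log M,\qquad\int_0^1w_j\le\frac{C\log M}{M},\qquad\sum_jw_j^q\le C_q\quad(q>1),\tag{13}$$
and the fact that $1/w_j$ is $M$-Lipschitz.

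*Step 1: smoothness.* By (5) and (13),
$$\|F'-1\|_\infty\le C\delta,\qquad\|H_j'-1\|_\infty\le C\delta.\tag{14}$$
So $F$ and the $H_j$ are increasing bijections of $[0,1]$.

Let $\gamma=\beta-\ell\in(0,1]$. Given $x,y,j$, put $w=\max(w_j(x),w_j(y))$ and $z=M|x-y|w$. If $z\ge1/2$, then $|g_j^{(\ell)}(x)-g_j^{(\ell)}(y)|\le2C_0M^\ell w$. If $z<1/2$, then $w_j\le2w$ between $x$ and $y$, and the mean value theorem gives the bound $4C_0M^\ell wz$. In both cases
$$|g_j^{(\ell)}(x)-g_j^{(\ell)}(y)|\le4C_0M^\ell wz^\gamma=4C_0M^\beta|x-y|^\gamma w^{1+\gamma}.$$
Summing over $j$ with (13), the Hölder constant of $F^{(\ell)}$ is at most $CaM^\beta\le Cc_0^\beta$. This is at most $L$ for small $c_0$, which proves i).

*Step 2: linearizing the errors.* Let $\bar g=M^{-1}\sum_k\omega_kg_k$. Then
$$D_j:=F-H_j=b(\omega_jg_j-\bar g),\qquad\sum_jD_j=0.$$
The functions $\tilde w_j=w_j+(\log M)/M$ also satisfy (13), and they vary by at most a factor $2$ over a distance $1/M$. By (5),
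$$|D_j'|\le CbM\tilde w_j,\qquad|D_j''|\le CbM^2\tilde w_j,\qquad\|D_j\|_\infty\le\int_0^1|D_j'|\le\frac{C\delta}{M}.$$

Define $u_j(t)=F(H_j^{-1}(t))-t$. For a given $t$, let $x=F^{-1}(t)$ and $y=H_j^{-1}(t)$. Since $F(y)-F(x)=D_j(y)$, we obtain
$$|y-x|\le\frac{C\delta}{M},\qquad u_j'(t)=\frac{D_j'(y)}{H_j'(y)}>-1.\tag{15}$$
Together with (14), this gives
$$u_j'(t)=D_j'(x)+q_j(t),\qquad|q_j(t)|\le C\delta bM\tilde w_j(x).\tag{16}$$

Let $\phi\in L_2$. By (13) and (14), $\int|q_j|\le C\delta b\log M$ and $\sum_j|q_j|\le C\delta bM\log M$. The Cauchy–Schwarz inequality then gives
$$\frac1M\sum_j\Big(\int q_j\phi\Big)^2\le\frac1M\sum_j\int|q_j|\int|q_j|\phi^2\le(C\delta b\log M)^2\|\phi\|_2^2.\tag{17}$$
For the main term of (16), put $\tilde\phi=(\phi\circ F)F'$, so that $\int D_j'(F^{-1}(t))\phi(t)\,dt=\int D_j'\tilde\phi$. A variance is at most a second moment, so (4) and (14) give
$$\frac1M\sum_j\Big(\int D_j'\tilde\phi\Big)^2\le\frac{b^2}{M}\sum_j\Big(\int g_j'\tilde\phi\Big)^2\le b^2(1+C\delta)\|\phi\|_2^2.\tag{18}$$

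*Step 3: completion.* With $J$ uniform, set
$$\xi_i=N\int_{t_{i-1}}^{t_i}u_J'(t)\,dt,\qquad1\le i\le N.$$
Then $\sum_i\xi_i=0$ and $\xi_i>-1$. Under $P_\xi$ we have $U_i=F(H_J^{-1}(t_i))$, that is, $X_{(i)}=H_J^{-1}(t_i)$. It remains to check the assumptions of Lemma 3.3.

For $\mathbf z\in\mathbb R^N$, let $\phi$ equal $z_i$ on $(t_{i-1},t_i]$. Then $\|\phi\|_2=|\mathbf z|/\sqrt N$ and $\langle\xi,\mathbf z\rangle=N\int u_J'\phi$. By (17) and (18),
$$\big(\mathrm E\langle\xi,\mathbf z\rangle^2\big)^{1/2}\le(1-\eta)\frac{M}{M-1}(1+C\delta\log M)\,|\mathbf z|\le\sqrt\kappa\,|\mathbf z|,$$
which is assumption i). Since $\sum_jD_j=0$, only the $q_j$ contribute to the mean. So (17) gives $|\mu|\le C\delta\log M\le\eta/2$, which is assumption ii). Finally, by (13) and (16),
$$\rho\le\sup_t\frac1M\sum_ju_j'(t)^2\le Cb^2M\le\frac{CM}{N}.$$
The left side of assumption iii) is thus at most $CM(\log n)^{3/2}/\sqrt n$, which tends to $0$. □

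### Proof of Theorem 3.6

*Upper bound.* Let $V_m$ be the quantity $V$ of Lemma 3.2 for the nodes $x_j=j/(\ell m)$. On each cell, subtract from $e$ its value at the left endpoint and expand in the Lagrange basis. This gives
$$\|\Pi_me\|_\infty\le\max_j|e(x_j)|+CV_m,\quad\|(\Pi_me)'\|_\infty\le CmV_m,\quad\|(\Pi_me)'\|_2\le C\sqrt m\,V_m.\tag{19}$$
Subtracting instead from $F$ its Taylor polynomial of degree $\ell$, which $\Pi_m$ reproduces, gives
$$\|\Pi_mF-F\|_\infty\le Cm^{-\beta},\qquad\|(\Pi_mF)'-f\|_\infty\le Cm^{1-\beta}.\tag{20}$$
For $m=\lceil n^{1/(2\beta)}\rceil$, Lemma 3.2 ii) applies because $\beta>1$. Hence
$$\sqrt n\,\mathrm E\|\Pi_mF_n-F\|_\infty\le\frac{\log n}{2\pi\beta}+C.$$

*An admissible family.* Take
$$G(x)=\sum_{k=1}^{M-1}\Big(1-\frac kM\Big)\frac{\cos2\pi kx}{\pi k},\qquad g_j(x)=G(x-j/M)-G(j/M).$$
As $G$ is even and periodic, $g_j(0)=g_j(1)=0$. For $r\ge1$, the $k$-th Fourier coefficient of $G^{(r)}$ is $M^{r-1}h_r(k/M)$, where
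$$h_r(u)=\mathrm i\operatorname{sgn}(u)(2\pi\mathrm iu)^{r-1}(1-|u|)_+.$$
Hence $|G^{(r)}|\le CM^r$.

The function $h_1$ has bounded variation, so one summation by parts gives $|1-e^{2\pi\mathrm ix}|\,|G'(x)|\le C$. For $r\ge2$, $h_r$ is continuous and piecewise polynomial. The second differences of the coefficients then have $\ell_1$ norm at most $CM^{r-2}$, and two summations by parts give $|1-e^{2\pi\mathrm ix}|^2|G^{(r)}(x)|\le CM^{r-2}$. These bounds imply (5), with $C_0$ depending only on $\ell$.

Put $\phi_k=\int_0^1\phi(x)e^{2\pi\mathrm ikx}dx$. The discrete Parseval identity gives
$$\frac1M\sum_j\Big(\int g_j'\phi\Big)^2=\sum_{k=1}^{M-1}\Big|\Big(1-\frac kM\Big)\phi_k-\frac kM\,\phi_{k-M}\Big|^2\le\sum_{k\in\mathbb Z}|\phi_k|^2=\|\phi\|_2^2,$$
which is (4).

We shall also need
$$\|g_j\|_\infty\ge G(0)-G(j/M),\qquad G(0)\ge\frac{\log M-1}{\pi},\qquad\sum_jG(j/M)=0,\qquad G\ge-1.\tag{21}$$
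The first three are immediate. The last holds because $G$ is a Fejér mean of $-\pi^{-1}\log|2\sin\pi x|$, a function bounded below by $-\pi^{-1}\log2$.

*Lower bound.* Apply Proposition 3.5 with $\eta=1/\log n$. Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. Then $H_{\omega,j}=H_{\omega',j}$, so the two hypotheses produce the same data when $J=j$. On these data, any estimator satisfies
$$\|\hat F-F_\omega\|_\infty+\|\hat F-F_{\omega'}\|_\infty\ge2a\|g_j\|_\infty.\tag{22}$$
Averaging over $\omega$ and $j$,
$$\max_\omega\mathrm E_{F_\omega,P_\omega}\|\hat F-F_\omega\|_\infty\ge(1-\eta)\frac aM\sum_j\|g_j\|_\infty.\tag{23}$$
By (21), the right side is at least
$$\frac{(1-\eta)^2(\log M-1)}{\pi\sqrt N}\ge\frac1{\sqrt n}\Big(\frac{\log n}{2\pi\beta}-C\Big).$$
This proves i).

For ii), apply Markov's inequality to the nonnegative numbers $G(j/M)+1$, whose average is $1$. All but a fraction $O(1/z_n)$ of the indices satisfy $G(j/M)\le z_n/2$. For these indices and large $n$,
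$$\sqrt n\,a\|g_j\|_\infty\ge\frac{\log n}{2\pi\beta}-z_n.$$
By (22), the error is at least $a\|g_j\|_\infty$ under one of the two paired hypotheses. The probability in ii), averaged over $\omega$, is thus at least $\frac12(1-\eta)(1-O(1/z_n))$. □

### Proof of Corollary 3.7

The function $T$ in (10) takes every value in $(0,1)$. So $\sup_x|F_n(x)-F(x)|$ and $\max_i|\epsilon_i|$ differ by at most $1/N$, whatever $F$ is.

Let $\mathcal I$ consist of $N$ and the multiples of $\lceil\sqrt n\rceil$ in $[0,N]$. Since the $U_i$ increase, $\max_i|\epsilon_i|\le\max_{i\in\mathcal I}|\epsilon_i|+2/\sqrt n$, and (8) gives the upper bound.

Theorem 3.6, applied to the estimator $F_n$, gives
$$\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\sup_P\mathrm E\max_i|\epsilon_i|\ge\frac1{2\pi\beta}$$
for every $\beta>1$. Let $\beta\downarrow1$. □

### Proof of Theorem 4.1

*Lower bounds.* Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi'|\le1/5$. Let $g_j(x)=\psi(Mx-j)$, which is supported in $I_j=[j/M,(j+1)/M]$. This family is admissible: (4) follows from the Cauchy–Schwarz inequality on each $I_j$, and (5) from $w_j\ge1/2$ on $I_j$.

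Apply Proposition 3.5 with $\eta=1/2$. The argument leading to (23), used for the derivatives in $L_p$, bounds the maximal risk below by
$$\tfrac12a\|g_0'\|_p\ge cn^{-1/2}M^{1-1/p}\ge cn^{-(s+1/p)/(2s+2)}.$$

The bound $cn^{-s/(2s+1)}$ is classical. It already holds for i.i.d. samples and $p=1$, and hence for all $p$. Indeed, apply Assouad's lemma to the cdfs $x+cm^{-\beta}\sum_j\omega_j\psi(mx-j)$ with $m\asymp n^{1/(2s+1)}$. Neighbouring densities are at squared Hellinger distance $O(c^2/n)$ and at $L_1$ distance of order $m^{-s-1}$.

*Proof of ii).* We show that the laws $P_\omega$ just obtained from Proposition 3.5 have bounded errors. Write $|\cdot|_1$ for the $\ell_1$ norm. We have $b\le N^{-1/2}$ and $|D_j'|\le b(M\mathbb 1_{I_j}+1)/5$. By (15) and a change of variables,
$$|\xi|_1\le N\int|u_J'|=N\int|D_J'|\le\tfrac25\sqrt N.$$
For fixed $t$, all the points $H_j^{-1}(t)$ lie within $1/(4M)$ of $F^{-1}(t)$, by (15). So $H_j^{-1}(t)\in I_j$ for at most two indices $j$. Since $H_j'\ge1/2$,
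$$\mathrm E|\xi_k|\le\sup_t\frac1M\sum_j|u_j'(t)|\le\frac{6}{5\sqrt N}.$$

In the proof of Lemma 3.3 we now have $\nu=-\mu$, so every column of $\mathbf A$ has $\ell_1$ norm at most $12/25<\kappa$. The maximal column norm is submultiplicative, the power series of $\chi$ has nonnegative coefficients, and $\chi(\kappa)\le1$. Hence the columns of $\chi(\mathbf A)$ have $\ell_1$ norm at most $1$. By (11), those of $\mathbf B^{1/2}$ have $\ell_1$ norm at most $3$. By (12),
$$|\zeta|_1\le\big(\tfrac25+3\sqrt2\big)\sqrt N<5\sqrt N.$$
The partial sums of a vector with zero sum are at most half its $\ell_1$ norm in modulus. Therefore $\max_i|\epsilon_i|\le3/\sqrt n$ under both $P_\xi$ and $P_\zeta$.

*Upper bounds.* Let $m$ run over $2,4,8,\dots$ subject to $\ell m\le n$, and put $d_m(g)=(\Pi_mg-\Pi_{m/2}g)'$. By (20), $\|d_m(F)\|_\infty\le C_1m^{-s}$ with $C_1=C_1(\beta,L)$. Let $\hat d_m$ be $d_m(F_n)$ truncated pointwise to $[-C_1m^{-s},C_1m^{-s}]$, and set
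$$\hat f=(\Pi_1F_n)'+\sum_m\hat d_m,\qquad\Delta_m=\hat d_m-d_m(F).$$
By telescoping, (19), (20) and Lemma 3.2,
$$\mathrm E\|\hat f-f\|_p\le Cn^{-1/2}+Cn^{-s}+\sum_m\mathrm E\|\Delta_m\|_p.$$
The first two terms are $O(r_n(p))$. It suffices to treat $p\ge2$, since $r_n(p)=r_n(2)$ for $p\le2$.

Pointwise, $|\Delta_m|\le\min(2C_1m^{-s},|d_m(e)|)$. Let $\theta_m=1$ if $\ell m\le\sqrt n/\log^4n$, and $\theta_m=\log n$ otherwise. Combine $\|\Delta_m\|_p\le\|\Delta_m\|_\infty^{1-2/p}\|\Delta_m\|_2^{2/p}$ with (19), Lemma 3.2 and Jensen's inequality. With $\alpha=(2s+1)/p-s$, this gives
$$\mathrm E\|\Delta_m\|_p\le C\min\big\{m^{-s},\ \theta_m\,m^\alpha n^{-1/p},\ \theta_m\,m^{1-1/p}n^{-1/2}\big\}.$$

If $p>p^*$, then $\alpha<0$. Use the third bound for $m\le m_1=n^{1/(2s+2)}$ and the second for $m>m_1$. Both series are geometric, with largest term of order $m_1^{-s-1/p}=r_n(p)$. The terms with $\theta_m=\log n$ are negligible, because for them $m/m_1$ exceeds a positive power of $n$.

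If $2\le p\le p^*$, then $\alpha\ge0$. Use the second bound for $m\le m_2=n^{1/(2s+1)}$ and the first for $m>m_2$. Since $m_2^\alpha n^{-1/p}=m_2^{-s}=r_n(p)$, the sum is at most $Cr_n(p)\log^2n$. If moreover $p<p^*$ and $s>1/2$, then $\alpha>0$ and $\theta_m=1$ for all $m\le m_2$. The sum is then at most $Cr_n(p)$. □
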